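# Identifying the Causal Graph of Nonlinear Models Subject to Both Confounding and Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery in nonlinear additive noise models in which unobserved common causes and measurement error occur together. There may be any number of unobserved causes, and they may interact with the other causes. Each variable is measured once, with errors that may depend on one another and on the unobserved causes. All distributions are unknown. In place of a recoverable mixing matrix, we assume a separation of tails. Either the latent influences are bounded and the exogenous noise has a positive density, or the latent influences are lighter than exponential and the exogenous noise has a Lipschitz log-density. Under regularity conditions, we prove that after an arbitrarily small random perturbation of the mechanisms, with probability one every graph that explains the data contains the true graph. The true graph is therefore the unique sparsest explanation, with no restriction on its shape or on the pattern of confounding. We give a consistent recovery method, and we show by examples that the conclusion fails when the tails are not separated.

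## 1 Introduction

Two obstacles to learning causal structure from observational data are that some common causes go unrecorded and that the recorded variables are inexact. For linear models with non-Gaussian noise, both are now well understood. Building on Zhang et al. (2018), Yang et al. (2022) related the two obstacles by transposing the mixing matrix. They showed that a linear model with unobserved roots generically has a unique sparsest structure, whatever its graph, and that a linear model with measurement error is identified up to a *direct ordered grouping* of its variables. Yang et al. (2024) treated the two obstacles jointly, and Dai et al. (2026) characterized equivalence for arbitrary linear latent structure. All of these results rest on the mixing matrix. Yang et al. (2022) left the extension to nonlinear models open.

Nonlinear additive noise models are identifiable when neither obstacle is present (Hoyer et al., 2009; Peters et al., 2014). With confounding, the main difficulty is a *bow*, that is, an edge whose endpoints share an unobserved cause. Janzing et al. (2009), Maeda and Shimizu (2021) and Ashman et al. (2023) exclude such edges or leave them unresolved. Pham et al. (2026) resolve some of them under conditions on the surrounding graph. Graphical conditions also appear in linear models with nonlinear confounding (Wang and Drton, 2023; Tramontano et al., 2024), while Zou et al. (2026) rely on heteroscedasticity and candidate instruments. With measurement error, Schennach and Hu (2013) identify a single nonlinear regression of known direction, and Sethuraman and Fekri (2026) use interventions to identify the errors. To our knowledge, no earlier result identifies a general nonlinear causal graph from one observational distribution under both obstacles.

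In this paper, we prove such a result. We consider the model

$$Z_j=f_j(Z_{Pa(j)},H)+N_j,\qquad U_j=Z_j+e_j(H),$$

where only $U$ is observed and $H$ collects all confounders and sources of measurement error. The result covers, for example, Gaussian noise with polynomial mechanisms and bounded latent influences. It also covers Laplace, logistic or Student noise with non-saturating Lipschitz mechanisms, Gaussian confounders and correlated Gaussian measurement errors. The latent influences may have far larger variance than the noise.

Our first contribution is a test for variables without children. Such a variable has conditional laws, given the other variables, that agree up to convolution with light-tailed laws. We show that a variable with a child almost never has this property (Theorem 1). The reason is that the property forces the tails of the conditional laws to determine the marginal law of the other variables. A local change in a mechanism changes that marginal law and leaves the tails alone.

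Our second contribution is identification of the entire graph, including every bow (Theorem 2). The competing models need not be generic or faithful. Thus the sparsity principle of Yang et al. (2022) holds in nonlinear models, and under tail separation no ambiguity within groups remains.

Several ingredients have precedents. Ordering variables by removing sinks is standard (Peters et al., 2014). Tails have been used for identification in selection models (D'Haultfœuille and Maurel, 2013) and in heavy-tailed causal models (Gnecco et al., 2021; Bodik and Thams, 2026). Gassiat et al. (2022) use entire characteristic functions for deconvolution with unknown noise, in a setting where the signal is the light-tailed part. The exceptional measures in our proof are analogues of the mean-periodic functions of Schwartz (1947).

## 2 Model description

We first define the model and then state the assumption that replaces recoverability of the mixing matrix. Throughout, $[p]=\{1,\dots,p\}$ and $|\cdot|$ is the maximum norm.

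### 2.1 Nonlinear structural equation model with unobserved roots and measurement error

**Definition 1 (Model).** A model $M$ consists of a directed acyclic graph (DAG) $G$ on $[p]$, Borel functions $f_j,e_j$, and jointly independent $H,N_1,\dots,N_p$. The exogenous noise terms $N_j$ are real, and $H$ takes values in a standard Borel space $\mathcal H$. The underlying variables $Z$ and their measurements $U$ are

$$Z_j=f_j(Z_{Pa(j)},H)+N_j,\qquad U_j=Z_j+e_j(H),\qquad j\in[p].\tag{1}$$

A variable is measured exactly when $e_j=0$, and we need not know which variables these are. Classical independent errors are obtained by letting the $e_j$ read separate independent coordinates of $H$.

A set $S\subseteq[p]$ is *ancestral* if it contains the parents of its members. A *causal order* is a total order in which parents precede their children.

### 2.2 Tail separability assumption

Some assumption must distinguish exogenous noise from measurement error, since otherwise the two can trade places (Example 1).

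**Assumption 1 (Tail separability).** Each $N_j$ has an everywhere positive density $\psi_j$, and the model is of one of the following types.

- **Type I.** Each $e_j$ is bounded, and each $f_j$ is bounded on $K\times\mathcal H$ for every bounded set $K$.
- **Type II.** Each $\log\psi_j$ is Lipschitz. There are a constant $L$ and a Borel function $\Lambda\ge1$, with $\mathbb E e^{s\Lambda(H)}<\infty$ for all $s$, such that

$$|e_j(h)|\le\Lambda(h),\qquad |f_j(z,h)-f_j(z',h')|\le\Lambda(h)+\Lambda(h')+L|z-z'|.\tag{2}$$

The bounds are not assumed known. The Type I bounds hold whenever $\mathcal H$ is compact and the functions are continuous. Inequality (2) holds whenever $H$ is a Gaussian vector and the functions are Lipschitz.

We fix one type and compare models of that type. Let $\mathcal R$ be the set of finite signed measures $\kappa$ on $\mathbb R$ that have compact support (Type I), or that satisfy $\int e^{s|x|}\,d|\kappa|<\infty$ for all $s$ (Type II). It is a ring under addition and convolution. For $\kappa\in\mathcal R$, the transform $\hat\kappa(z)=\int e^{zx}\kappa(dx)$ is entire.

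## 3 Mapping from measurement error to unobserved roots

In the linear theory, the two obstacles are related by reversing all edges. Once latent variables may enter nonlinearly, there is a more direct relation, which preserves both the graph and the distribution.

**Proposition 1.** *Put $F_j(u,h)=f_j(u_{Pa(j)}-e_{Pa(j)}(h),h)+e_j(h)$. Then*

$$U_j=F_j(U,H)+N_j,\qquad j\in[p],\tag{3}$$

*is a model without measurement error that has the same graph and type as (1). If (2) holds, then the $F_j$ satisfy it with $(2+L)\Lambda$ in place of $\Lambda$.*

This follows by substituting $Z=U-e(H)$ in (1). In particular, for an ancestral set $S$, the density of $U_S$ given $H=h$ is

$$q_S(u\mid h)=\prod_{l\in S}\psi_l\big(u_l-F_l(u,h)\big)>0.\tag{4}$$

Hence the law of $U_S$ has the same null sets as Lebesgue measure. For Type I we also define the *upper envelope*

$$\bar F_j(u)=\operatorname{ess\,sup}F_j(u,H),$$

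which is finite and depends only on $u_{Pa(j)}$.

## 4 Identifiability of models

Following Yang et al. (2022), we use a faithfulness assumption with two parts. Section 4.1 states it and shows that it holds with probability one. The first part identifies the causal orders (Section 4.2), and both parts together identify the graph (Section 4.3). Section 4.4 turns this into a recovery method. Proofs are in the Appendix.

### 4.1 Faithfulness assumption

A *box* is a nonempty product of intervals $[a,a')$ with rational endpoints.

**Definition 2 (Terminal variable).** Two probability measures $\mu,\mu'$ on $\mathbb R$ are *commensurate* if $\mu*\kappa'=\mu'*\kappa$ for some probability measures $\kappa,\kappa'\in\mathcal R$. A variable $i\in S$ is *terminal in $S$* if the conditional laws of $U_i$ given $U_{S\setminus i}\in J$, as $J$ ranges over boxes, are pairwise commensurate.

Whether a variable is terminal depends only on the law of $U$.

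**Assumption 2 (Faithfulness).**

(a) If $S$ is ancestral and $i\in S$ has a child in $S$, then $i$ is not terminal in $S$.

(b) For every edge $i\to j$ the following holds.

- Type I: $\bar F_j(u)\ne\bar F_j(\tilde u)$ on a set of positive measure of pairs $(u,\tilde u)$ that differ only in coordinate $i$.
- Type II: $f_j$ is unbounded as $z_i$ varies with its other arguments fixed. By (2), the fixed values do not matter.

In linear models, faithfulness is justified by drawing the coefficients at random. We do the same with spline coefficients. Fix a continuous function $b\ge0$, supported in $[-w,w]$, with $\sum_{m\in\mathbb Z}b(x-m)=1$. A cubic B-spline is an example. Given a model $M$, let $M^c$ be the model with mechanisms

$$f_j^c(z,h)=f_j(z,h)+\sum_{i\in Pa(j)}\sum_{m\in\mathbb Z}c_{jim}\,b(z_i-m).\tag{5}$$

The coefficients $c_{jim}$ are independent, lie in $[-\varepsilon,\varepsilon]$, and have densities bounded by a common constant. Here $\varepsilon>0$ is arbitrary. The perturbation is at most $p\varepsilon$ everywhere and preserves the type. The errors and the laws of $H$ and $N$ are not perturbed.

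**Condition 1 (Regularity of the ground truth).** One of the following holds.

1. $M$ is of Type I, and $\mathbb E e^{s|N_j|}<\infty$ for all $s$ and $j$.
2. $M$ is of Type I and satisfies (2) with a constant $\Lambda$. For some $x_0$, each $\psi_j$ is strictly increasing on $(-\infty,-x_0]$ and strictly decreasing on $[x_0,\infty)$.
3. $M$ is of Type II, and each $f_j$ is unbounded in each of its parents. For some $\delta>0$ and all large $|x|$, each $\psi_j$ is differentiable with $x\psi_j'(x)/\psi_j(x)\le-\delta$.

**Theorem 1.** *If $M$ satisfies Assumption 1 and Condition 1, then $M^c$ satisfies Assumption 2 with probability one.*

### 4.2 Identifiability of the causal order

**Lemma 1.** *Under Assumption 1, if $S$ is ancestral and $i\in S$ has no child in $S$, then $i$ is terminal in $S$.*

We call $M'$ an *alternative* to $M$ if it satisfies Assumption 1 with the same type and generates the same law of $U$. An alternative may have a different latent space, noise laws and errors. It need not satisfy Assumption 2 or Condition 1.

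**Proposition 2.** *Let $M$ satisfy Assumptions 1 and 2(a). Then every causal order of an alternative to $M$ is a causal order of $M$.*

### 4.3 Identifiability of the structure

Given a causal order, it remains to separate direct from indirect causes. Conditional independence cannot do this, because $H$ may make every pair of variables dependent given every conditioning set. We use the fact that conditioning on earlier variables reweights $H$ only in a limited way. It preserves the null sets of $H$, and for Type II it also keeps the tails of $\Lambda(H)$ uniformly light.

**Lemma 2.** *Let Assumption 1 hold. Let $T$ be ancestral with $Pa(j)\subseteq T$ and $j\notin T$, and let $P_u$ be the conditional law of $U_j$ given $U_T=u$. The following hold for $u,\tilde u$ outside a Lebesgue null set.*

- *Type I: There are probability measures $\kappa,\tilde\kappa\in\mathcal R$ with $P_u*\tilde\kappa=P_{\tilde u}*\kappa$, and every such pair satisfies*
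$$\bar F_j(u)-\bar F_j(\tilde u)=\max\operatorname{supp}\kappa-\max\operatorname{supp}\tilde\kappa.$$
- *Type II: For fixed $h_0\in\mathcal H$, the median of $P_u$ differs from $F_j(u,h_0)$ by at most a constant that does not depend on $u$.*

We can now state the main result.

**Theorem 2.** *Let $M$, with graph $G$, satisfy Assumptions 1 and 2. Then the graph of every alternative to $M$ contains every directed edge of $G$. Hence $G$ is the unique sparsest graph among the alternatives, and every faithful alternative has graph $G$.*

*In particular, for every DAG $G$ and every model $M$ on $G$ satisfying Assumption 1 and Condition 1, these conclusions hold for $M^c$ with probability one.*

Every DAG containing $G$ is the graph of an alternative, since mechanisms may ignore some of their arguments. Theorem 2 therefore describes the compatible graphs exactly.

When confounding is additive and measurements are exact, the causal effects are identified as well.

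**Corollary 1.** *Consider Type I models with $e=0$ and $f_j(z,h)=g_j(z)+k_j(h)$, where each $g_j$ is continuous. If such a model is faithful, then every alternative of the same form has the same $g_j$ up to additive constants, and the same interventional distributions.*

**Remark 1.** Without additivity, the graph can be identified while the effects are not. Take a Type I model on $1\to2$ in the form (3). Replace $F_2(u,H)$ by the quantile function of its conditional law given $U_1=u_1$, evaluated at a new independent uniform variable. This gives an unconfounded alternative. By Proposition 1, measurement error also cannot be told apart from confounding.

The next two examples show that tail separation cannot be dropped. In both, $b$ is smooth and $g(x)=x+\sum_m c_m b(x-m)$, with $\varepsilon$ so small that $1/2\le g'\le2$. Both examples hold for every $c$, so the perturbation does not remove them.

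**Example 1 (Measurement error).** Let $N_1,N_2,E$ be independent, with $N_1$ logistic. The two models

$$Z_1=N_1,\quad Z_2=g(Z_1)+N_2,\quad U=(Z_1+E,\;Z_2),$$

$$Z_2'=g(N_1),\quad Z_1'=g^{-1}(Z_2')+E,\quad U=(Z_1',\;Z_2'+N_2)$$

generate the same $U$ and have opposite edges. This is a nonlinear version of the exchange of group centers in Yang et al. (2022).

- If $N_2,E$ are uniform, both models fail Type I only because a noise density vanishes.
- If $N_2,E$ are Gaussian, both fail Type I only because an error is unbounded, and fail Type II only because a log-density is not Lipschitz.
- If $N_2,E$ are logistic, both fail Type II only because an error lacks some exponential moments.

**Example 2 (Confounding).** Let $U_1=N_1$ and $U_2=g(U_1)+H+N_2$, where $N_1,N_2,H$ have the logistic density $\ell$. The pair $(U_1,U_2-N_2)$ has density $r(x,y)=\ell(x)\ell(y-g(x))$, and $|\partial_x^2r|\le Kr$ for some $K$. Thus $r-K^{-1}\partial_x^2r$ is the density of a random vector $H'$. Let $N_1'$ be an independent Laplace variable with characteristic function $(1+t^2/K)^{-1}$. Taking Fourier transforms shows that $U$ has the law of $(H_1'+N_1',\,H_2'+N_2)$. So if confounders with exponential tails are allowed, the empty graph explains the data.

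### 4.4 Recovery algorithm

Given the law of $U$ under a faithful model, the graph is recovered in two steps.

1. Start from $S=[p]$ and repeatedly remove a variable that is terminal in $S$. The reverse of the removal order is a causal order.
2. For each $j$, apply Lemma 2 with $T$ the set of its predecessors. The parents of $j$ are the coordinates along which the increments of the envelope are not almost everywhere zero (Type I), or the increments of the median are essentially unbounded (Type II).

With samples, one can use sparsity directly. Let $\mathcal C$ be a class of models of one type, and let $\mathcal P(G')$ be the set of laws generated by its members with graph $G'$. Let $P_n$ be the empirical law of $n$ independent observations, and let $d$ be the supremum distance between distribution functions. Define $\hat G_n$ to be a DAG with the fewest edges among those with $d(P_n,\mathcal P(G'))\le n^{-1/3}$, choosing arbitrarily if there is none.

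**Proposition 3.** *Suppose that each $\mathcal P(G')$ is weakly closed and that the ground truth is a faithful member of $\mathcal C$. Then almost surely $\hat G_n=G$ for all large $n$.*

*The sets $\mathcal P(G')$ are weakly closed for the nonparametric Type I class defined by*

$$|e_j|\le L,\qquad |f_j(0,h)|\le L,\qquad |f_j(z,h)-f_j(z',h)|\le L|z-z'|,\qquad \psi_-\le\psi_j\le\psi_+,$$

*where $L$, a positive function $\psi_-$ and an integrable function $\psi_+$ are fixed.*

## 5 Conclusion and Discussion

Neither linearity nor a recoverable mixing matrix is needed to identify causal structure under confounding and measurement error. When the tails of the exogenous noise are separated from those of the latent influences, the true graph is generically contained in every graph that explains the data. This holds for every DAG and every pattern of confounding, with one measurement per variable.

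The result has limits. It does not recover the unobserved roots themselves. Its notion of genericity is nonparametric, so it complements the linear theorems rather than containing them. The argument also depends on tails, and Proposition 3 gives neither a sample size nor an efficient algorithm. Finding conditions for efficient recovery, and identifying the mechanisms when their inputs are mismeasured, remain open.

## Appendix A. Faithfulness holds with probability one

This appendix proves Theorem 1. Sections A.1 to A.3 treat Assumption 2(a), and Section A.4 treats Assumption 2(b). A superscript $c$ marks quantities of $M^c$.

### A.1 Changing one coefficient

There are finitely many pairs $(S,i)$. We therefore fix an ancestral set $S$, a variable $i\in S$, and a child $k\in S$ of $i$. Write $c_m$ for $c_{kim}$. For a box $J$, put

$$\mu_J^c(A)=\mathbb P\big(U_i^c\in A,\ U^c_{S\setminus i}\in J\big).$$

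By (4), this measure has full support.

The coefficient $c_m$ enters (4) only through the factor with $l=k$, where it adds $c_m\,b(u_i-e_i(h)-m)$ to $F_k$.

Suppose that $c$ and $\tilde c$ differ only in $c_m$, and generate both models from the same $(H,N)$. Then $Z_i$ and $U_i$ are the same in both models, and all variables agree on the event $|Z_i-m|>w$. Hence $|\mu_J^c-\mu_J^{\tilde c}|$ is dominated by the law of $Z_i+e_i(H)$ restricted to the event $|Z_i-m|\le w$. It follows that

$$\mu_J^c-\mu_J^{\tilde c}\in\mathcal R.\tag{6}$$

For Type I, this difference is supported within distance $w+\sup|e_i|$ of $m$.

**Measurability.** The map $c\mapsto\mu_J^c$ is Borel for the weak topology. The events in Sections A.2 and A.3 are countable Boolean combinations of events of the form "there exist finite measures satisfying a given Borel relation with the $\mu^c_J$". Here signed measures are represented as differences of nonnegative ones. Events of this form are analytic, and analytic sets are universally measurable (Kechris, 1995, Theorem 21.10). Fubini's theorem therefore applies.

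### A.2 Convolution cannot remove the tails

Call a finite measure $\mu$ *free* if $\kappa*\mu\notin\mathcal R$ for every nonzero $\kappa\in\mathcal R$. Full support does not imply freeness. For example, a suitable finite combination of translates of the Laplace density has compact support.

**Lemma 3.** *Under the hypotheses of Theorem 1, with probability one $\mu_J^c$ is free for some box $J$.*

*Proof.* We treat the three cases of Condition 1 in turn. Fix $h_0\in\mathcal H$. Let $u^{(m)}\in\mathbb R^S$ have coordinate $i$ equal to $m$ and all other coordinates zero. Put $v_m=F_k(u^{(m)},h_0)$, computed in the unperturbed model.

**Case 1.** Fix any $c$ and $J$, and write $\mu=\mu_J^c$. On the event $U_{S\setminus i}\in J$, the difference $U_i-N_i$ is bounded. Hence $\hat\mu$ is entire.

Suppose that $\kappa*\mu=\lambda$, with $\kappa\ne0$ and $\lambda$ both compactly supported. Then $\hat\mu=\hat\lambda/\hat\kappa$. An entire quotient of two entire functions of exponential type is of exponential type (Levin, 1996, Lecture 2). Thus $\int e^{sx}d\mu\le Ce^{C|s|}$ for all real $s$. Since $\mu\ge0$, this forces $\mu$ to have compact support, a contradiction.

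**Case 2.** We first show that two fixed boxes detect every coefficient $c_m$. By (2), there is a constant $C$, independent of $m$, $c$ and $h$, such that $|F_k^c(u,h)-v_m|\le C$ whenever $|u_i-m|\le w+\Lambda$ and $u_l\in[0,1)$ for all $l\in S\setminus\{i,k\}$.

Choose a rational $A>C+x_0$. Let $J^+$ and $J^-$ be the boxes in which $u_k$ ranges over $[A,A+1)$ and $[-A-1,-A)$, respectively, and all other coordinates range over $[0,1)$.

Consider a point $(u,h)$ with $b(u_i-e_i(h)-m)>0$.

- If $v_m\le0$ and $u_{S\setminus i}\in J^+$, then $u_k-F_k^c>x_0$, so (4) is strictly increasing in $c_m$.
- If $v_m>0$ and $u_{S\setminus i}\in J^-$, then $u_k-F_k^c<-x_0$, so (4) is strictly decreasing in $c_m$.

Where $b(u_i-e_i(h)-m)=0$, the density (4) does not depend on $c_m$. Integrating, we find that

$$c_m\longmapsto\big(\mu^c_{J^+}(\mathbb R),\,\mu^c_{J^-}(\mathbb R)\big)\quad\text{is injective}\tag{7}$$

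when the other coefficients are fixed.

For $K\in\mathbb N$, let $\mathcal T_K$ be the set of $c$ such that, for each $J\in\{J^+,J^-\}$, there is $\kappa\ne0$ with both $\kappa$ and $\kappa*\mu_J^c$ supported in $[-K,K]$. If neither box gives a free measure, then $c$ lies in some $\mathcal T_K$.

Fix $m>4K+w+\Lambda$, and let $c,\tilde c\in\mathcal T_K$ agree outside $c_m$. For either box, let $\kappa,\tilde\kappa$ be the corresponding measures and put $\Delta=\mu^c_J-\mu^{\tilde c}_J$. The measure

$$\kappa*\tilde\kappa*\Delta=\tilde\kappa*(\kappa*\mu^c_J)-\kappa*(\tilde\kappa*\mu_J^{\tilde c})$$

is supported in $[-2K,2K]$. By Section A.1, it is also supported in $[m-w-\Lambda-2K,\infty)$. These sets are disjoint, so the measure is zero. Entire functions have no zero divisors, so $\Delta=0$. By (7), $c=\tilde c$.

Every section of $\mathcal T_K$ in the coordinate $c_m$ thus has at most one point, and $\mathcal T_K$ has probability zero.

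**Case 3.** Take $J=[0,1)^{S\setminus i}$ and write $\mu^c=\mu^c_J$. Since $f_k$ is unbounded in $z_i$, inequality (2) gives a sequence of integers $m$ along which $|v_m|\to\infty$. We assume that $m\to+\infty$ along this sequence. If instead $m\to-\infty$, the same proof applies with the sign of $s$ below reversed.

Put $Q_m=q_S(u^{(m)}\mid h_0)$, computed in the unperturbed model. By (2) and the Lipschitz property of the $\log\psi_l$, there is $C_0$ such that $|v_m|\le C_0m$ and $Q_m\ge e^{-C_0m}$ for $m\ge1$. Set $s=C_0+1$.

We claim that there are numbers $D_m\to\infty$, along the sequence, such that

$$\Big|\int e^{sx}\,d(\mu^c-\mu^{\tilde c})\Big|\ \ge\ D_m\,|c_m-\tilde c_m|\tag{8}$$

whenever $c$ and $\tilde c$ differ only in $c_m$.

To prove this, let $W(h)=\{u: u_{S\setminus i}\in J,\ |u_i-e_i(h)-m|\le w\}$. On $W(h)$ we have $|u-u^{(m)}|\le(w+1)\Lambda(h)$. Hence, for a constant $C$ independent of $m$, $c$, $h$ and $u\in W(h)$,

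$$|u_k-F_k^c(u,h)+v_m|\le C\Lambda(h),\qquad e^{-C\Lambda(h)}\le\frac{e^{su_i}\,q_S^c(u\mid h)}{e^{sm}Q_m}\le e^{C\Lambda(h)}.\tag{9}$$

Let $\sigma=(\log\psi_k)'$, set to zero where the derivative does not exist. This function is bounded. By (4), (9) and Fubini's theorem, the integral in (8) equals the integral, over the coefficient from $\tilde c_m$ to $c_m$, of

$$I=-\,\mathbb E\int_{W(H)}e^{su_i}\,b(u_i-e_i(H)-m)\,\sigma\big(u_k-F_k^c(u,H)\big)\,q^c_S(u\mid H)\,du .$$

The factor $b$ integrates to one over $W(h)$. Suppose that $m$ is large and $C\Lambda(h)\le|v_m|/2$. Then the argument of $\sigma$ has the sign of $-v_m$ and has modulus between $|v_m|/2$ and $2|v_m|$. By Condition 1, $\sigma$ there has the sign of $v_m$ and modulus at least $\delta/(2|v_m|)$. Writing $\Lambda$ for $\Lambda(H)$, we obtain

$$\frac{-\operatorname{sign}(v_m)\,I}{e^{sm}Q_m}\ \ge\ \frac{\delta}{2|v_m|}\,\mathbb E\big[e^{-C\Lambda};\,C\Lambda\le|v_m|/2\big]-\|\sigma\|_\infty\,\mathbb E\big[e^{C\Lambda};\,C\Lambda>|v_m|/2\big].$$

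The first expectation tends to a positive limit. The second is at most $e^{-|v_m|/2}\,\mathbb Ee^{2C\Lambda}$. So the right side is eventually at least $\delta'/m$ for some $\delta'>0$, uniformly in $c$. Since $e^{sm}Q_m\ge e^m$, inequality (8) holds with $D_m=\delta'e^m/m$.

Now suppose that $\mu^c$ is not free, say $\kappa*\mu^c=\lambda\in\mathcal R$ with $0\ne\kappa\in\mathcal R$. The meromorphic function $\hat\lambda/\hat\kappa$ agrees with $\hat\mu^c$ on the imaginary axis, outside a discrete set. It therefore does not depend on the choice of $\kappa$. Let $\gamma(c)$ be the constant term of its Laurent expansion at $z=s$. This is a Borel function of $(\kappa,\lambda)$.

Let $\mathcal T_K$ be the set of $c$ for which $\mu^c$ is not free and $|\gamma(c)|\le K$. If $c,\tilde c\in\mathcal T_K$ differ only in $c_m$, then by (6) their meromorphic functions differ by the entire transform of $\mu^c-\mu^{\tilde c}$. Hence

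$$\gamma(c)-\gamma(\tilde c)=\int e^{sx}\,d(\mu^c-\mu^{\tilde c}).$$

By (8), every section of $\mathcal T_K$ in the coordinate $c_m$ has diameter at most $2K/D_m$. The coefficient densities are uniformly bounded, so $\mathcal T_K$ has probability $O(K/D_m)$. Letting $m\to\infty$ shows that this probability is zero. Taking the union over $K$ completes the proof. ∎

### A.3 Proof of Theorem 1, part (a)

Let $\mathcal B$ be the set of $c$ for which $i$ is terminal in $S$ and $\mu_J^c$ is free for some box $J$. By Lemma 3, it suffices to show that $\mathcal B$ has probability zero. We show that every section of $\mathcal B$ in the coordinate $c_0$ has at most one point.

Suppose that $c,\tilde c\in\mathcal B$ differ only in $c_0$, with $\tilde c_0>c_0$. Write $\mu$ and $\tilde\mu$ for the measures of the two models. Choose a box $J$ with $\mu_J$ free, and let $J'$ be any box. Rescaling the measures in Definition 2 gives nonnegative $\alpha,\beta,\tilde\alpha,\tilde\beta\in\mathcal R$ with

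$$\mu_J*\alpha=\mu_{J'}*\beta,\qquad \tilde\mu_J*\tilde\alpha=\tilde\mu_{J'}*\tilde\beta .$$

The total masses of $\alpha,\beta,\tilde\alpha,\tilde\beta$ are those of $\mu_{J'},\mu_J,\tilde\mu_{J'},\tilde\mu_J$, respectively.

By (6), the second identity implies $\mu_J*\tilde\alpha-\mu_{J'}*\tilde\beta\in\mathcal R$. Convolving with $\beta$ and using the first identity gives

$$\mu_J*(\tilde\alpha*\beta-\alpha*\tilde\beta)\in\mathcal R .$$

Since $\mu_J$ is free, $\tilde\alpha*\beta=\alpha*\tilde\beta$. Comparing total masses yields

$$\frac{\mathbb P(U^c_{S\setminus i}\in J')}{\mathbb P(U^c_{S\setminus i}\in J)}=\frac{\mathbb P(U^{\tilde c}_{S\setminus i}\in J')}{\mathbb P(U^{\tilde c}_{S\setminus i}\in J)} .$$

This holds for every box $J'$. The two laws of $U_{S\setminus i}$ are therefore proportional, and hence equal. In particular, $U_k^c$ and $U_k^{\tilde c}$ have the same law.

In the coupling of Section A.1, however,

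$$U_k^{\tilde c}-U_k^c=(\tilde c_0-c_0)\,b(Z_i)\ge0 .$$

The inequality is strict with positive probability, because $Z_i$ has a positive density. Thus $\mathbb E\arctan U_k^{\tilde c}>\mathbb E\arctan U_k^c$, a contradiction. ∎

### A.4 Proof of Theorem 1, part (b)

For Type II, a bounded perturbation preserves the unboundedness required in Condition 1, so there is nothing further to prove.

For Type I, fix an edge $i\to j$ and put $r=w+\sup|e_i|$. The envelope is jointly Borel in $(c,u)$, since

$$\bar F_j^c(u)=\lim_{s\to\infty}s^{-1}\log\mathbb E\,e^{sF_j^c(u,H)}.$$

Fix $u,\tilde u$ that differ only in coordinate $i$, with $|u_i-\tilde u_i|>2r$. Let $\mathcal I=\{m:|m-u_i|\le r\}$, and add the same number $t$ to every $c_{jim}$ with $m\in\mathcal I$. Because the translates of $b$ sum to one, this adds $t$ to $F_j^c(u,h)$ for every $h$. It leaves $F_j^c(\tilde u,h)$ unchanged.

With the other coefficients fixed, the subset of $\mathbb R^{\mathcal I}$ on which $\bar F^c_j(u)=\bar F_j^c(\tilde u)$ therefore meets each line of direction $(1,\dots,1)$ at most once. It is Lebesgue null, so equality has probability zero. By Fubini's theorem, for almost every $c$ the two envelopes differ for almost every such pair $(u,\tilde u)$. ∎

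## Appendix B. Proofs of the identifiability results

### B.1 Proof of Lemma 1

The set $S$ contains no descendant of $i$, so $N_i$ is independent of $(U_{S\setminus i},H)$. By (3), the conditional law of $U_i$ given $U_{S\setminus i}\in J$ is $\psi_i*\kappa_J$, where $\kappa_J$ is the conditional law of $F_i(U,H)$.

On the conditioning event, $|F_i(U,H)|$ is bounded by a constant (Type I) or by a multiple of $\Lambda(H)$ (Type II). Hence $\kappa_J\in\mathcal R$. The identity $(\psi_i*\kappa_J)*\kappa_{J'}=(\psi_i*\kappa_{J'})*\kappa_J$ shows that the conditional laws are commensurate. ∎

### B.2 Proof of Proposition 2

Relabel the variables so that $1,\dots,p$ is the given causal order of the alternative $M'$. We show by downward induction on $r$ that $[r]$ is ancestral in $G$. This is clear for $r=p$.

Suppose that $[r]$ is ancestral in $G$. Lemma 1, applied to $M'$, shows that $r$ is terminal in $[r]$. By Assumption 2(a) for $M$, the variable $r$ has no child in $[r]$ in the graph $G$. Hence $[r-1]$ is ancestral in $G$. ∎

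### B.3 Proof of Lemma 2

For almost every $u$, the density $q_T(u)=\mathbb E\,q_T(u\mid H)$ is positive and finite. The conditional law $\pi_u$ of $H$ given $U_T=u$ then has the positive density $q_T(u\mid h)/q_T(u)$ with respect to the law of $H$. The noise $N_j$ is independent of $(U_T,H)$. Therefore $P_u=\psi_j*\rho_u$, where $\rho_u$ is the law of $F_j(u,\cdot)$ under $\pi_u$.

**Type I.** The measure $\rho_u$ has compact support. Its right endpoint is $\bar F_j(u)$, because $\pi_u$ has the same null sets as the law of $H$. The pair $\kappa=\rho_u$, $\tilde\kappa=\rho_{\tilde u}$ satisfies $P_u*\tilde\kappa=P_{\tilde u}*\kappa$.

For any pair satisfying this identity, $\psi_j*\rho_u*\tilde\kappa=\psi_j*\rho_{\tilde u}*\kappa$. The characteristic function of $N_j$ is nonzero near the origin, and the remaining transforms are entire. Hence $\rho_u*\tilde\kappa=\rho_{\tilde u}*\kappa$. Right endpoints add under convolution of compactly supported probability measures, which gives the claim.

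**Type II.** By Proposition 1, $|F_l(u,h)-F_l(u,h_0)|\le C\Lambda(h)$ for all $l$ and $u$. Since the $\log\psi_l$ are Lipschitz, enlarging $C$ gives

$$e^{-C\Lambda(h)}\le \frac{q_T(u\mid h)}{q_T(u\mid h_0)}\le e^{C\Lambda(h)} .$$

The density of $\pi_u$ is thus at most $e^{C\Lambda(h)}/\mathbb Ee^{-C\Lambda(H)}$. Consequently $\int|F_j(u,h)-F_j(u,h_0)|\,\pi_u(dh)$ is bounded uniformly in $u$. The conditional laws of $U_j-F_j(u,h_0)$ are then uniformly tight, so their medians are bounded. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

Let $M'$ be an alternative with graph $G'$. By Proposition 2, the two models share a causal order. Let $i\to j$ be an edge of $G$, and let $T$ be the set of predecessors of $j$ in this order. Then $i\in T$, and Lemma 2 applies to both models with the same $T$ and the same $P_u$. Suppose that $i\to j$ is not in $G'$, so that $F_j'$ does not depend on $u_i$.

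For Type I, Lemma 2 shows that $\bar F_j-\bar F_j'$ is constant almost everywhere. Hence $\bar F_j(u)=\bar F_j(\tilde u)$ for almost every pair differing only in coordinate $i$. This contradicts Assumption 2(b).

For Type II, Lemma 2 shows that $F_j(\cdot,h_0)-F'_j(\cdot,h_0')$ is bounded outside a null set. Every point lies within distance one of a point outside that set, so by (2) the difference is bounded everywhere. Then $F_j(\cdot,h_0)$ is bounded along every line in direction $i$. This again contradicts Assumption 2(b).

Thus $G\subseteq G'$. If $M'$ is also faithful, symmetry gives $G=G'$. The last assertion of Theorem 2 follows from Theorem 1.

In the setting of Corollary 1, $\bar F_j=g_j+\operatorname{ess\,sup}k_j(H)$. Lemma 2 and continuity give $g_j'=g_j+a_j$ for constants $a_j$. The residual vectors $(U_j-g_j(U))_j$ and $(U_j-g'_j(U))_j$ therefore have laws that differ by the shift $(a_j)_j$. Under any intervention these shifts cancel in the structural equations, so the interventional distributions agree. ∎

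### B.5 Proof of Proposition 3

The first part is a standard argument for closed hypotheses (compare Dembo and Peres, 1994). Kiefer (1961) proved that $\mathbb P(d(P_n,P)>t)\le Ce^{-nt^2}$, with $C$ depending only on the dimension. By the Borel–Cantelli lemma, almost surely $d(P_n,P)\le n^{-1/3}$ for all large $n$, where $P$ is the true law. So $G$ is eventually feasible.

If $G'$ does not contain $G$, then $P\notin\mathcal P(G')$ by Theorem 2. Convergence in $d$ implies weak convergence, so $d(P,\mathcal P(G'))>0$, and $G'$ is eventually infeasible. There are finitely many DAGs, so eventually $\hat G_n=G$.

For the second part, let $\Theta$ be the set of tuples consisting of a vector in $[-L,L]^p$ and, for each $j$, an $L$-Lipschitz function of the parents of $j$ in $G'$ whose value at zero lies in $[-L,L]$. By the Arzelà–Ascoli theorem, $\Theta$ is compact and metrizable under locally uniform convergence.

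A model in the class determines a law on $\Theta$, namely that of $\big(e(H),(f_j(\cdot,H))_j\big)$. Every law on $\Theta$ arises in this way, by taking $\mathcal H=\Theta$. The set of laws on $\Theta$ is weakly compact. The set of noise laws with densities between $\psi_-$ and $\psi_+$ is tight and weakly closed, so it is also compact. Finally, $U$ is a continuous function of the point of $\Theta$ and of $N$. Hence $\mathcal P(G')$ is a continuous image of a compact set, and is closed. ∎
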